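# Online Multiclass Classification using Random Partial Labels: Finite Mistake Bounds Logarithmic in the Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of a $K$-class linear classifier on $\mathbb R^d$ when an adversary chooses the instances and each true label is hidden in a set of $s$ candidates, the others being random. We propose a polynomial-time rescaled Perceptron for this setting. On data separable with margin $\gamma$, it makes $O(sK^2d^2\log(1/\gamma))$ expected mistakes against the unseen true labels when $s\le K/2$, however long the sequence is. A polynomial bound of this form holds for every $s\le K-2$, and it extends to non-separable data. Under one-versus-rest separability, a second polynomial-time algorithm makes $O(sKd\log(1/\gamma))$ mistakes. For bounded $s$ and small $\gamma$, this matches the lower bound for exact labels. We also show that Max Perceptron can err forever in this setting.

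## 1 Introduction

In learning with partial labels, each instance comes with a set of candidate labels, one of which is correct. The aim is to predict the correct one. With exact labels, cutting-plane methods learn a linear classifier online in polynomial time. Their number of mistakes is independent of the number of rounds $T$ and logarithmic in the inverse margin [15]. We ask whether this guarantee survives when the label is hidden among random distractors.

Bhattacharjee and Manwani [1] built online algorithms from the average prediction loss [2] and the max prediction loss [3]. Their experiments use uniformly random distractors and count errors against the true label. Their mistake bounds count only predictions outside the candidate set, and the separable bound needs an assumption that random distractors can violate. They left the convergence of the max loss algorithms open.

Partial labels are well understood when computation is ignored, both in the batch setting [4] and online [5]. Efficiency is the difficulty. Arbitrary candidate sets on three labels already encode an intersection of two halfspaces. The best published algorithms for that problem are quasi-polynomial in $1/\gamma$ [6] or exponential in $\sqrt d$ [7]. Statistical query lower bounds are known for general random candidate sets [8]. Some structure on the distractors therefore seems necessary.

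When the distractor distribution is known, one can descend an unbiased estimate of a supervised loss [9, 10, 11, 12]. Online, the standard analysis gives order $\sqrt T/\gamma$ mistakes. Noise-tolerant algorithms that avoid the polynomial dependence on $1/\gamma$ [13, 14] average many independent examples between updates, so they do not apply to adversarial sequences. For the related problem of bandit feedback, Beygelzimer et al. [16] obtain a polynomial finite bound under one-versus-rest separability, but only a superpolynomial one under ordinary separability.

To our knowledge, no published polynomial-time algorithm for partial labels has a true-label mistake bound that is independent of $T$ and logarithmic in $1/\gamma$. Our contributions are as follows.

1. We give such an algorithm under ordinary linear separability (Theorem 1). It always predicts with a single linear classifier.
2. We bound its mistakes on non-separable data by the *number* of margin errors of any comparator, whatever their size (Theorem 2).
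3. Under one-versus-rest separability, we give an algorithm whose bound is optimal for bounded $s$ and small $\gamma$, even among learners that see exact labels (Theorems 3 and 4).
4. We answer the convergence question for Max Perceptron in the negative (Proposition 1).

## 2 Multiclass Classification Using Random Partial Labels

At round $t$, an adversary who knows the past chooses an instance $\mathbf x^t\in\mathbb R^d$ with $0<\|\mathbf x^t\|\le1$ and a label $y^t\in[K]$. The learner sees $\mathbf x^t$ and predicts $\hat y^t$. It then receives a set $Y^t$ consisting of $y^t$ and a uniformly random set of $s-1$ other labels. We call this the *uniform model*. It is the model of the experiments in [1].

We count mistakes against the true labels:
$$M_T=\sum_{t=1}^T\mathbb I_{\{\hat y^t\ne y^t\}}.$$

A matrix $W\in\mathbb R^{d\times K}$ with columns $\mathbf w_j$ predicts $\arg\max_j\mathbf w_j\cdot\mathbf x$. We identify $W$ with a vector in $\mathbb R^n$, where $n=Kd$. Comparators are fixed before play begins, and $0<\gamma\le1$.

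**Definition 1 (Linear Separability).** The data is *linearly separable with margin $\gamma$* if some $W^*$ with $\|W^*\|=1$ satisfies, for every $t$,
$$\mathbf w^*_{y^t}\cdot\mathbf x^t-\max_{j\ne y^t}\mathbf w^*_j\cdot\mathbf x^t\ge\gamma. \tag{1}$$

**Definition 2 (One-versus-Rest Separability).** The data is *one-versus-rest separable with margin $\gamma$* if there are vectors with $\|\mathbf w_j^*\|\le1$ such that $\mathbf w^*_{y^t}\cdot\mathbf x^t\ge\gamma$ and $\mathbf w^*_j\cdot\mathbf x^t\le-\gamma$ for all $t$ and all $j\ne y^t$.

Definition 1 does not imply the average separability assumed in [1], which asks that the mean candidate score exceed every non-candidate score. Take $s=2$ and three instances with labels $1,2,3$, the second being the midpoint of the other two. Write $z_j$ for the score of label $j$. The set $\{1,3\}$ at both endpoints forces $z_1+z_3>2z_2$ at the midpoint. The sets $\{1,2\}$ and $\{2,3\}$ at the midpoint force the opposite inequality.

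The max prediction loss does vanish at $W^*/\gamma$, but descending it can fail. Max Perceptron starts from $W=0$ and updates when the best candidate leads the best non-candidate by less than $1$. It then adds $\eta\mathbf x$ to the former's weights and subtracts $\eta\mathbf x$ from the latter's. We break ties toward the smaller index.

**Proposition 1.** *Let $2\le s\le K-1$ and $0<\eta\le1$. There is a sequence in $\mathbb R^2$, separable in both senses with margin $1/64$, on which Max Perceptron errs in all but finitely many rounds, whichever distractors are drawn.*

The proof is given in Appendix A.

## 3 Signed Rescaled Perceptron Using Partial Labels

If the prediction $\hat y$ is wrong, the cut "$y$ beats $\hat y$" is valid, but the learner does not know $y$. We therefore apply the cuts for all labels at once, with signed weights that cancel the invalid cuts in expectation.

**Definition 3 (Admissible Weights).** A *weight rule* assigns numbers $(\alpha_j)_{j\ne\hat y}$ to the observed set $Y$. It is *$V$-admissible*, for $V\ge1$, if the following hold conditionally on the past, $\mathbf x$ and $y$.

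- (a) If $\hat y=y$, then $\alpha=0$.
- (b) If $\hat y\ne y$, then $\|\mathbb E\alpha-\mathbf e_y\|_1\le 1/(32n)$.
- (c) We have $\|\alpha\|_1\le V$, and $\mathbb E\|\sum_j\alpha_j\xi_j\|^2\le V$ for all fixed unit vectors $\xi_j$ in any Euclidean space.

Condition (a) is what removes the dependence on $T$. It can be met because $\hat y\notin Y$ proves that the prediction was wrong. For $2\le s\le K-2$, we use
$$\alpha_j=\frac{K-1}{K-s}\,\mathbb I_{\{\hat y\notin Y\}}\cdot\begin{cases}1,& j\in Y,\\[2pt] -\dfrac{s-1}{K-s-1},& j\notin Y\cup\{\hat y\}.\end{cases} \tag{2}$$

**Lemma 1.** *In the uniform model, rule (2) is $V$-admissible with*
$$V=\frac{2sK^2}{(K-s)(K-s-1)}.$$
*In particular, $V\le16s$ when $s\le K/2$.*

The proof is given in Appendix B.

The algorithm keeps a Perceptron vector $\mathbf m$ and a change of coordinates $S$. Stretching space along a cut goes back to Shor [17], and it was combined with the Perceptron by Dunagan and Vempala [14]. Here each possible cut is normalized separately, and the signed weights are applied to the stretching as well as to the step. Let $\Pi$ denote projection onto the unit ball.

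**Algorithm 1: Signed Rescaled Perceptron**

- **Input:** step size $\delta$. Initialize $\mathbf m=0\in\mathbb R^n$ and $S=I_n$.
- **For** $t=1,2,\dots$:
  1. Get $\mathbf x^t$ and predict $\hat y^t$ with $W=S^{-1}\mathbf m$.
  2. Get $Y^t$ and compute $\alpha$. If $\alpha=0$, go to the next round.
  3. For $j\ne\hat y^t$, set $\mathbf g_j=\mathbf x^t(\mathbf e_j-\mathbf e_{\hat y^t})^\top\in\mathbb R^n$ and $\mathbf a_j=S^{-\top}\mathbf g_j/\|S^{-\top}\mathbf g_j\|$.
  4. Update
$$\mathbf m\leftarrow\Pi\Big(\mathbf m+2\delta\sum_j\alpha_j\mathbf a_j\Big),\qquad S\leftarrow\Big(I+\delta\sum_j\alpha_j\mathbf a_j\mathbf a_j^\top\Big)S.$$

A prediction takes $O(n)$ arithmetic operations. An update has rank less than $K$, so $S^{-1}$ and $W$ can be maintained in $O(Kn^2)$ operations.

### 3.1 Mistake Bound Analysis

**Theorem 1 (Mistake Bound Under Linear Separability).** *Run Algorithm 1 with a $V$-admissible rule and $\delta=1/(44nV)$. If the data is linearly separable with margin $\gamma$, then for every $T$,*
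$$\mathbb E M_T\le 88\,V K^2d^2\ln\frac{15}{\gamma}.$$

The proof is given in Appendix C. The algorithm needs neither $\gamma$ nor $T$, and with probability one it eventually stops making mistakes. On i.i.d. separable data, its classifier at a uniformly random round has expected error $\mathbb EM_T/T$. So for $s\le K/2$ it is a proper learner that reaches expected error $\epsilon$ from $O(sK^2d^2\ln(15/\gamma)/\epsilon)$ examples.

Theorem 1 also applies beyond the uniform model.

- *Unknown perturbations.* Suppose that $Y^t$ still contains $y^t$ and has size $s$, but its law is only within total variation $1/(64nV)$ of uniform. The bias of (2) is then at most $1/(32n)$, and its second moment is at most $2V$. So (2) is $2V$-admissible. The perturbation may depend on the instance, and its allowed size does not depend on $\gamma$.
- *Instance-dependent distractors.* Suppose that each wrong label $j$ enters independently with a known probability $q_j(\mathbf x)\le q<1$. The rule
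$$\alpha_j=\frac{\mathbb I_{\{\hat y\notin Y\}}}{1-q_{\hat y}}\cdot\frac{\mathbb I_{\{j\in Y\}}-q_j}{1-q_j}$$
is unbiased and is admissible with $V=K/(1-q)^2$.

The same algorithm handles data that is not separable.

**Theorem 2 (Mistake Bound in the Non-Separable Case).** *Run Algorithm 1 as in Theorem 1 on any data. Fix any $W^*$ with $\|W^*\|=1$ and any $\gamma$. Let $D_T$ be the number of rounds up to $T$ in which (1) fails. Then*
$$\mathbb E M_T\le 88\,VK^2d^2\ln\frac{15}{\gamma}+18Kd\;\mathbb E D_T.$$

The proof is given in Appendix C. Unlike a hinge loss bound, this one does not multiply the comparator's errors by a power of $1/\gamma$.

The remaining case is $s=K-1$, known as complementary labels. Only one candidate set then excludes $\hat y$, so a detected mistake says nothing more about $y$. We keep the logarithmic dependence on the margin but lose the independence of $T$.

**Proposition 2.** *Let $s=K-1\ge2$ and $T\ge L=\ln(15/\gamma)$. For $j\ne\hat y$, take $\alpha_j=1$ if $j\in Y$ and $\alpha_j=-(K-2)$ otherwise. Take $\delta=\sqrt{L/T}/(20K)$. On data linearly separable with margin $\gamma$, Algorithm 1 satisfies $\mathbb EM_T\le23K^2d\sqrt{TL}$.*

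The proof is given in Appendix C.

## 4 Exponential Weights Using Partial Labels

Under Definition 2 we can save a factor of $Kd$ and cover every $1\le s\le K-1$. We keep a log-concave density for each class. Log-concave densities have been used for cutting planes [18] and for contextual search with corrupted feedback [19]. We update ours by an unbiased hinge loss, normalized by its scale under the current density. As in [9], the random weights multiply only a linear term, so the loss stays convex.

Let $c>0$ be a small absolute constant, and set
$$V'=\frac{sK}{K-s},\qquad \eta=\frac c{V'},\qquad \beta_j=\begin{cases}1,&j\in Y,\\[2pt]-\dfrac{s-1}{K-s},&j\notin Y.\end{cases}$$
Write $[u]_+=\max(u,0)$ and $[u]_-=\max(-u,0)$.

**Algorithm 2: Normalized Exponential Weights**

- Initialize each density $p_j$ to be uniform on the ball of radius $2$ in $\mathbb R^d$.
- **For** $t=1,2,\dots$:
  1. Get $\mathbf x^t$. For each $j$, compute nonnegative estimates $P_j$ of $\mathbb E_{p_j}[\mathbf w\cdot\mathbf x^t]_+$ and $N_j$ of $\mathbb E_{p_j}[\mathbf w\cdot\mathbf x^t]_-$, each with error at most $\frac1{20}\mathbb E_{p_j}|\mathbf w\cdot\mathbf x^t|$. Set $U_j(\mathbf w)=\mathbf w\cdot\mathbf x^t/(P_j+N_j)$.
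  2. **If** $P_j\ge N_j$ for some $j$, predict one such $j$ and get $Y^t$. If $j\notin Y^t$, multiply $p_j$ by $\exp(-c[U_j]_+)$.
  3. **Otherwise**, predict any label and get $Y^t$. Multiply every $p_j$ by $\exp\big(-\eta([U_j]_+-\beta_jU_j)\big)$.
  4. Normalize the densities.

### 4.1 Mistake Bound Analysis

**Theorem 3 (Mistake Bound Under One-versus-Rest Separability).** *In the uniform model, on data that is one-versus-rest separable with margin $\gamma$, Algorithm 2 satisfies*
$$\mathbb EM_T=O\Big(\frac{sK}{K-s}\cdot Kd\,\ln\frac2\gamma\Big).$$
*Each round has a randomized implementation in time polynomial in $K$, $d$, $\log T$ and the number of earlier updates. The expected number of updates obeys the same bound as $\mathbb EM_T$.*

The proof is given in Appendix D. A standard binary search argument gives a matching lower bound.

**Theorem 4 (Lower Bound With Exact Labels).** *Let $K\ge2$, $d\ge5$ and $b=\lfloor\log_2(1/(4\gamma K^2\sqrt d))\rfloor\ge1$. For every learner, even one that sees the true labels, some sequence that is one-versus-rest separable with margin $\gamma$ forces at least $\frac12 b(d-4)\lfloor K/2\rfloor$ expected mistakes.*

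The proof is given in Appendix E. Thus, for bounded $s$ and $\gamma\le(Kd)^{-5}$, hiding the label costs a polynomial-time learner only a constant factor. The same sequences satisfy Definition 1 with margin $2\gamma/\sqrt K$, so the logarithm in Theorem 1 is also necessary.

## 5 Conclusion

In the uniform model with $s\le K-2$, linear classifiers can be learned online in polynomial time with a finite mistake bound that is logarithmic in the inverse margin. Max Perceptron has no finite bound in this model.

Two gaps remain under ordinary linear separability. For bounded $s$, Theorem 1 exceeds the lower bound by a factor of order $Kd$. For complementary labels, we obtain only a $\sqrt T$ bound. The results here are theoretical, and the constants have not been tuned for practical use.

## Appendix A. Proof of Proposition 1

Every instance has label $1$. Present $\mathbf x=(1/20,0)$ for $\lceil100/\eta\rceil$ rounds, and then present $\mathbf x'=(-4/5,3/5)$ forever. The vector $\mathbf w_1^*=(1,3)/\sqrt{10}$ has inner product greater than $1/64$ with both. Take the other columns to be $0$ for Definition 1 and $-\mathbf w_1^*$ for Definition 2.

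Before each round of the first phase, the score of label $1$ lies in $[0,1/4)$ and the other scores lie in $(-1/4,0]$. So every such round makes an update and promotes label $1$. Afterwards, label $1$ has score at most $-4$ on $\mathbf x'$, and all other scores on $\mathbf x'$ are nonnegative.

We claim that from then on the score of label $1$ is unchanged, while the other scores stay above $-2$ and have a nonnegative sum. Suppose this holds before an update. Since $s\ge2$, the promoted label is a distractor. The demoted label is not $1$ either, so the sum is preserved. Because an update occurs, the demoted label is within $1$ of the highest score, which is nonnegative. Its score is therefore above $-1$ before the update and above $-2$ after it. This proves the claim, so label $1$ is never predicted again. ∎

## Appendix B. Proof of Lemma 1

Condition (a) holds because $y\in Y$. Suppose $\hat y\ne y$. The event $\hat y\notin Y$ has probability $\pi=(K-s)/(K-1)$. Condition on it, and put $\theta_j=\pi\alpha_j$. Then $\theta_y=1$, and the distractors form a uniform subset of the $N=K-2$ labels other than $y$ and $\hat y$.

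Let $\kappa=(s-1)/(K-s-1)$. For each of these $N$ labels, $\theta_j$ equals $1$ with probability $(s-1)/N$ and $-\kappa$ otherwise. Hence $\mathbb E\theta_j=0$ and $\mathbb E\theta_j^2=\kappa$. This gives (b) with zero bias.

These $N$ variables are exchangeable and sum to zero, so each pair has covariance $-\kappa/(N-1)$. Therefore
$$\mathbb E\Big\|\sum_j\theta_j\xi_j\Big\|^2=1+\kappa N-\frac{\kappa}{N-1}\Big(\Big\|\sum_{j\ne y,\hat y}\xi_j\Big\|^2-N\Big)\le1+2\kappa N.$$
Removing the conditioning gives $\mathbb E\|\sum_j\alpha_j\xi_j\|^2\le(1+2\kappa N)/\pi\le V$. Finally, $\|\alpha\|_1\le(2s-1)/\pi\le V$. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Proposition 2

The usual ellipsoid analysis keeps the target inside a shrinking region, and one invalid cut can break that invariant. We use instead a potential whose drift can be bounded at every state. For nonzero $\mathbf v\in\mathbb R^n$, put $\mathbf p=S\mathbf v/\|S\mathbf v\|$ and
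$$\Phi_{\mathbf v}=\ln\|S\mathbf v\|-\frac1n\ln\det S+\frac12\|\mathbf m-\mathbf p\|^2.$$

**Lemma 2.** *For a unit vector $\mathbf a$, write $u=\mathbf a\cdot\mathbf p$ and*
$$\psi(\mathbf a)=-\frac1n+(2-u)(\mathbf a\cdot\mathbf m-u)+u^2\,\mathbf m\cdot\mathbf p.$$
*Then $|\psi(\mathbf a)|\le8$. If $\mathbf a\cdot\mathbf m\le0\le u$, then $\psi(\mathbf a)\le-1/n$. Moreover, an update with $\delta\|\alpha\|_1\le1/10$ changes the potential by*
$$\Delta\Phi_{\mathbf v}\le\delta\sum_j\alpha_j\psi(\mathbf a_j)+7\delta^2\Big\|\sum_j\alpha_j\mathbf a_j\mathbf a_j^\top\Big\|_F^2+4\delta^2\Big\|\sum_j\alpha_j\mathbf a_j\Big\|^2. \tag{3}$$

*Proof.* Since $\|\mathbf m\|\le1$ and $|u|\le1$, we have $|\psi|\le1+6+1$. If $\mathbf a\cdot\mathbf m\le0\le u$, then
$$\psi(\mathbf a)\le-\frac1n-(2-u)u+u^2=-\frac1n-2u(1-u)\le-\frac1n.$$

For (3), put $E=\delta\sum_j\alpha_j\mathbf a_j\mathbf a_j^\top$, $\mathbf b=\sum_j\alpha_j\mathbf a_j$, $\varepsilon=\|E\|_F\le1/10$ and $\tau=\mathbf p^\top E\mathbf p$. The matrix $I+E$ is positive definite, so $\det S$ stays positive. We bound the three terms of the potential in turn.

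The first term increases by
$$\ln\|(I+E)\mathbf p\|=\tfrac12\ln\big(1+2\tau+\|E\mathbf p\|^2\big)\le\tau+\tfrac12\varepsilon^2.$$

For the second, applying $\ln(1+x)\ge x-x^2$ to the eigenvalues of $E$ gives
$$-\tfrac1n\ln\det(I+E)\le-\tfrac1n\operatorname{tr}E+\varepsilon^2.$$

For the third, let $\mathbf h=E\mathbf p-\tau\mathbf p$ and $\mathbf k=\mathbf h/(1+\tau)$. Both are orthogonal to $\mathbf p$, and $\|\mathbf h\|\le\varepsilon$. The new unit vector is $\mathbf p'=(\mathbf p+\mathbf k)/\sqrt{1+\|\mathbf k\|^2}$. Hence $\mathbf p'=\mathbf p+\mathbf h+\mathbf r$, where
$$\|\mathbf r\|\le\|\mathbf k-\mathbf h\|+\tfrac12\|\mathbf k\|^2\le\frac{\varepsilon^2}{0.9}+\frac{\varepsilon^2}{1.62}\le2\varepsilon^2.$$
Projection onto the unit ball does not increase the distance to $\mathbf p'$. Using $\|\mathbf m-\mathbf p\|\le2$ and $\|\mathbf h+\mathbf r\|\le1.2\varepsilon$, we get
$$\begin{aligned}\tfrac12\|\mathbf m'-\mathbf p'\|^2-\tfrac12\|\mathbf m-\mathbf p\|^2&\le(\mathbf m-\mathbf p)\cdot(2\delta\mathbf b-\mathbf h-\mathbf r)+\tfrac12\|2\delta\mathbf b-\mathbf h-\mathbf r\|^2\\&\le(\mathbf m-\mathbf p)\cdot(2\delta\mathbf b-\mathbf h)+5.44\,\varepsilon^2+4\delta^2\|\mathbf b\|^2.\end{aligned}$$

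The three multiples of $\varepsilon^2$ add up to at most $7\varepsilon^2$. With $u_j=\mathbf a_j\cdot\mathbf p$, the linear terms add up to
$$\delta\sum_j\alpha_j\Big(u_j^2-\frac1n+(\mathbf m-\mathbf p)\cdot\big((2-u_j)\mathbf a_j+u_j^2\mathbf p\big)\Big)=\delta\sum_j\alpha_j\psi(\mathbf a_j).\qquad∎$$

Let $B$ be the ball of radius $\gamma/2$ around $W^*$. Let $F$ be the average of $\Phi_{\mathbf v}$ over $\mathbf v\in B$.

**Lemma 3.** *The value of $F$ never falls more than $L=\ln(15/\gamma)$ below its initial value.*

*Proof.* Initially $F\le\ln(3/2)+1/2\le1$. For $\mathbf v$ uniform on $B$, the vector $S\mathbf v$ is uniform on a set with the volume of a ball of radius $\rho=(\gamma/2)(\det S)^{1/n}$. Among sets of this volume, the ball centered at the origin minimizes the average of $\ln\|\cdot\|$. That minimum is $\ln\rho-1/n$. Hence $F\ge\ln(\gamma/2)-1$ at every state, and $2+\ln(2/\gamma)\le L$. ∎

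**Proof of Theorems 1 and 2.** Condition on the past, $\mathbf x^t$ and $y^t=y$. This fixes $\hat y=\hat y^t$ and all the vectors $\mathbf a_j$. If $\hat y=y$, nothing changes, by (a).

Suppose $\hat y\ne y$. By (c), $\delta\|\alpha\|_1\le1/44$, so Lemma 2 applies. The matrices $\mathbf a_j\mathbf a_j^\top$ have unit Frobenius norm. So (b), (c) and the choice of $\delta$ give, for every $\mathbf v\in B$,
$$\mathbb E\,\Delta\Phi_{\mathbf v}\le\delta\psi(\mathbf a_y)+\frac{8\delta}{32n}+11\delta^2V=\delta\psi(\mathbf a_y)+\frac{\delta}{2n}.$$

The number $\mathbf a_y\cdot\mathbf m$ is a positive multiple of $\mathbf g_y\cdot W$. It is at most $0$, because $\hat y$ has the highest score.

The number $\mathbf a_y\cdot\mathbf p$ is a positive multiple of $\mathbf g_y\cdot\mathbf v$. If (1) holds in this round, then $\mathbf g_y\cdot\mathbf v\ge\gamma-\sqrt2\,\gamma/2>0$, and so $\psi(\mathbf a_y)\le-1/n$. If (1) fails, we still have $\psi(\mathbf a_y)\le8$.

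Averaging over $B$, in every round
$$\mathbb E\,\Delta F\le-\frac{\delta}{2n}\,\mathbb I_{\{\hat y^t\ne y^t\}}+9\delta\,\mathbb I_{\{(1)\text{ fails}\}}.$$
Sum over the rounds and apply Lemma 3:
$$\mathbb EM_T\le\frac{2n}{\delta}L+18n\,\mathbb ED_T=88Vn^2L+18n\,\mathbb ED_T.$$
This is Theorem 2. Theorem 1 is the case $D_T=0$. ∎

**Proof of Proposition 2.** Each wrong label is absent from $Y$ with probability $1/(K-1)$. Hence $\mathbb E\alpha_j=\mathbb I_{\{j=y\}}$ for all $j\ne\hat y$. Also $\|\alpha\|_1\le2K$, so $\delta\|\alpha\|_1\le1/10$. The same argument now gives, in every round,
$$\mathbb E\,\Delta F\le-\frac\delta n\,\mathbb I_{\{\hat y^t\ne y^t\}}+44\delta^2K^2.$$
Therefore $\mathbb EM_T\le n(L/\delta+44\delta K^2T)\le23nK\sqrt{TL}$. ∎

## Appendix D. Proof of Theorem 3

Every update multiplies a density by a log-concave function. So each $p_j$ is log-concave, and so is the law of $U_j$ under $p_j$.

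The accuracy in step 1 gives $P_j+N_j\ge0.9\,\mathbb E_{p_j}|\mathbf w\cdot\mathbf x^t|$. Thus $\mathbb E_{p_j}|U_j|\le2$. It also gives $\mathbb E_{p_j}[U_j]_+\ge1/3$ when $P_j\ge N_j$, and $\mathbb E_{p_j}[U_j]_-\ge1/3$ otherwise.

We use Borell's lemma [20] in the following form: a log-concave real variable with $\mathbb E|U|\le2$ satisfies $\mathbb Ee^{c_1|U|}\le2$, for an absolute constant $c_1>0$. Combine this with $e^x\le1+x+x^2e^{|x|}$. It follows that there are absolute constants $c_0,C_0>0$ such that
$$\ln\mathbb Ee^{f(U)}\le\mathbb Ef(U)+C_0\lambda^2\qquad\text{whenever }|f(u)|\le\lambda|u|\text{ and }\lambda\le c_0. \tag{4}$$
Take $c=\min\{c_0,1/(6C_0)\}$. The weights satisfy
$$\beta_y=1,\qquad\mathbb E\beta_j=0\ \ (j\ne y),\qquad\sum_j\beta_j^2=s+\frac{(s-1)^2}{K-s}\le V'.$$
In particular $\eta|\beta_j|\le c$.

Let $q_j$ be the uniform density on the ball of radius $\gamma$ around $\mathbf w_j^*$. Define
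$$\Psi=\sum_j\mathrm{KL}(q_j\,\|\,p_j).$$
Then $\Psi\ge0$ always, and initially $\Psi=Kd\ln(2/\gamma)$. On the support of $q_j$, we have $U_j\ge0$ if $j=y$ and $U_j\le0$ otherwise. Multiplying $p_j$ by $e^{-\ell}$ and normalizing changes $\Psi$ by
$$\mathbb E_{q_j}\ell+\ln\mathbb E_{p_j}e^{-\ell}. \tag{5}$$

**Rounds that use step 2.** An update implies $j\ne y$, so the first term of (5) is zero. By (4), the second is at most $-c/3+C_0c^2\le-c/6$. A correct prediction causes no update. A wrong one causes an update with probability $(K-s)/(K-1)\ge1/V'$. So each mistake in step 2 lowers $\Psi$ by at least $\eta/6$ in expectation.

**Rounds that use step 3.** Here $\ell_j=\eta([U_j]_+-\beta_jU_j)$. Its expectation over $Y^t$ is $\eta([U_j]_+-\mathbb I_{\{j=y\}}U_j)$, which vanishes on the support of $q_j$. So the first terms of (5) have mean zero.

For $j=y$ we have $\ell_y=\eta[U_y]_-$. Since $P_y<N_y$, (4) gives
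$$\ln\mathbb E_{p_y}e^{-\ell_y}\le-\eta/3+C_0\eta^2.$$
For $j\ne y$, drop the nonnegative term $[U_j]_+$ and apply (4):
$$\ln\mathbb E_{p_j}e^{-\ell_j}\le\eta\beta_j\,\mathbb E_{p_j}U_j+C_0\eta^2\beta_j^2.$$
Summing over $j$ and averaging over $Y^t$ gives
$$\mathbb E\,\Delta\Psi\le-\eta/3+C_0\eta^2V'\le-\eta/6.$$

Every mistake and every update occurs in a step 3 round or in a step 2 round with a wrong prediction. The expected number of these rounds is therefore at most $(6/\eta)Kd\ln(2/\gamma)$.

**Running time.** Let $\Lambda$ bound the Lipschitz constant of $\ln p_j$ on its support. Put $\tau=1/(2(\Lambda+d))$ and $\hat{\mathbf x}=\mathbf x^t/\|\mathbf x^t\|$. The map $\mathbf w\mapsto(1-\tau)\mathbf w+2\tau\hat{\mathbf x}$ sends the support into itself and changes the probability of any set by at most a constant factor. It sends $\{|\mathbf w\cdot\hat{\mathbf x}|\le\tau\}$ into $\{\mathbf w\cdot\hat{\mathbf x}\ge\tau\}$. Hence $\mathbb E_{p_j}|\mathbf w\cdot\hat{\mathbf x}|=\Omega(\tau)$.

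An update therefore multiplies $\Lambda+d$ by at most a constant. After $k$ updates, $\ln(\Lambda+d)=O(k+\ln d)$.

A density on a ball of constant radius whose logarithm is concave, computable and $\Lambda$-Lipschitz can be sampled to total variation error $\zeta$ in time polynomial in $d$, $\ln(\Lambda+d)$ and $\ln(1/\zeta)$ [21]. By Borell's lemma, $\mathbb E_{p_j}(\mathbf w\cdot\mathbf x^t)^2=O\big((\mathbb E_{p_j}|\mathbf w\cdot\mathbf x^t|)^2\big)$. So a median of means over $O(\log(KT))$ samples gives each estimate in step 1, with total failure probability at most $1/T$. Failures add at most $1$ to the expected counts. ∎

## Appendix E. Proof of Theorem 4

For $i\le\lfloor K/2\rfloor$, let $\mathbf c_i$ be the point at angle $2\pi i/K$ on the unit circle. For each $i$ and each $l\le d-4$, draw $\theta_{il}$ independently and uniformly from the odd multiples of $2^{-b-1}$ in $[0,1]$.

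The instances have the form $\mathbf x=\frac12(\mathbf c,1,\mathbf e_l,\theta)$, where $\mathbf c$ is one of the $\mathbf c_i$ and $\theta\in[0,1]$ is a multiple of $2^{-b}$. Give labels $2i-1$ and $2i$ the linear scores
$$\mathbf c_i\cdot\mathbf c-1\pm K^{-2}(\theta-\theta_{il}).$$
If $K$ is odd, give label $K$ the score $-1$.

When $\mathbf c\ne\mathbf c_i$, both scores of pair $i$ are at most $-7/K^2$. When $\mathbf c=\mathbf c_i$, they have opposite signs and absolute value at least $2^{-b-1}/K^2$. All weight vectors have norm at most $2\sqrt d$. After dividing by $2\sqrt d$, the data is one-versus-rest separable with margin $\gamma$.

For each pair $(i,l)$, present the $b$ queries of a binary search for $\theta_{il}$. Given the past, each true label is uniform on $\{2i-1,2i\}$. So every prediction is wrong with probability at least $1/2$. Some fixed choice of the thresholds then forces the stated number of expected mistakes. ∎
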